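# Singular laws and total variation universality in flow-based generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ordinary differential equations are known to be universal in total variation from absolutely continuous and from empirical base measures. We determine what happens for every base measure. For a one-layer neural ODE with any non-affine Lipschitz activation, the worst-case error over compatible targets equals the mass of the singular continuous part of the base. No finitely parametrized architecture does better, whatever its width and depth. If all $C^1$ vector fields are admitted, and targets are generated by time-dependent Lipschitz fields, the worst-case error equals the mass of the unrectifiable part. In particular, a measure is a sum of rectifiable measures if and only if its images under Lipschitz flows are total variation limits of its images under $C^1$ diffeomorphisms.

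**Keywords:** Flow-based generative models, total variation, singular measures, rectifiability, decomposability bundle.

## 1 Introduction

A flow-based generative model draws a point from a base law $\mu$ and moves it along a controlled equation $\dot x=f_{\theta(t)}(x)$. Its output law is $\Phi_\#\mu$, where $\Phi$ is the flow map. Lipschitz flows preserve atoms and null sets, so some targets are out of reach for every architecture. Álvarez-López, Cheng, Zhang and Li [1] therefore call an architecture universal if it approximates every target that unrestricted Lipschitz flows approximate.

In total variation (TV), they treat two classes of base measures. On empirical measures, universality amounts to exact unlabeled interpolation. On absolutely continuous measures, it follows from control of Jacobians. Standard neural ODEs have both properties. The unrestricted property also appears in their diagram of implications, but is left undecided for these networks.

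The remaining measures include laws on submanifolds, which are a common model for data, and fractal laws. For them, TV approximation requires a continuum of points to be placed exactly. On the other hand, the points carry no labels, so the model may use any rearrangement that preserves the law. We ask:

*From which base measures is a neural ODE universal in total variation, how large is the error otherwise, and how much of it can a richer architecture remove?*

*Related work. Universality.* TV approximation of densities by neural flows is studied in [1–4]. Arjovsky and Bottou [5] observe that two given low-dimensional supports fail to align after a generic perturbation. This does not decide whether training can align them.

*Images of singular measures.* By the Wiener–Young theorem [6], a singular measure is singular to almost all of its translates. We need a single image that is singular to uncountably many competitors. Our martingale argument for this is modeled on Shmerkin and Suomala [7]; random smooth images also appear in [8]. Hochman [9] distinguishes dynamically defined measures up to $C^1$ maps through phases of their magnifications. We also use a logarithmic phase, but have to create it in an arbitrary measure.

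*Rectifiability.* The closest result is due to Marchese and Merlo [10]. They show that every Lipschitz function agrees with a $C^1$ function off a set of small $\mu$-measure if and only if $\mu$ is a sum of rectifiable measures. That theorem compares maps point by point. It does not exclude a $C^1$ map that differs from a given Lipschitz map everywhere and produces the same law. Like [10], we use the structure theory of Alberti–Marchese [11] and De Philippis–Rindler [12].

*Our contributions.* We compute the worst-case TV error exactly, for every base measure and in every dimension, both for neural ODEs and for the family of all $C^1$ fields. The second formula is the unlabeled counterpart of [10]. Both obstructions persist when the model uses a different base measure fixed in advance.

*Notation.* Measures are finite Borel measures on $\mathbb R^d$. We write $\|\mu\|$ for the total mass and $|\mu-\nu|_{\mathsf{TV}}=\sup_E|\mu(E)-\nu(E)|$. Balls $B(x,r)$ are closed, $E^\delta$ is the closed $\delta$-neighborhood of $E$, and $P_V$ is the orthogonal projection onto $V$. The flow of $f$ is $\Phi^f_t$.

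## 2 Setup and main results

A *control family* $\mathcal F$ is a set of globally Lipschitz vector fields on $\mathbb R^d$, $d\ge1$. Its attainable set $\mathcal A_{\mathcal F}$ consists of the finite compositions of their forward flows. The main example is
$$\mathcal F_\sigma=\{x\mapsto W\sigma(Ax+b):W,A\in\mathbb R^{d\times d},\ b\in\mathbb R^d\}.$$
The reference class in [1] is $\mathcal A_{C^{0,1}}$, generated by all Lipschitz fields. We also use the larger class $\mathcal A_{\rm Lip}$ of flow maps of time-dependent fields $f_t$, measurable in $t$, with $|f_t(0)|+\mathrm{Lip}(f_t)$ bounded.

**Definition 2.1 (Defect).** For a probability measure $\mu$, set
$$\mathsf E(\mathcal F,\mu)=\sup_{\Psi\in\mathcal A_{C^{0,1}}}\ \inf_{\Phi\in\mathcal A_{\mathcal F}}|\Phi_\#\mu-\Psi_\#\mu|_{\mathsf{TV}}.$$
Define $\mathsf E^*(\mathcal F,\mu)\ge\mathsf E(\mathcal F,\mu)$ in the same way, with $\Psi\in\mathcal A_{\rm Lip}$.

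The TV-universal approximation property (TV-UAP) of [1, Def. 2.7] holds at $\mu$ exactly when $\mathsf E(\mathcal F,\mu)=0$.

A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and carried by countably many $k$-dimensional $C^1$ submanifolds. We call it *unrectifiable* if it is singular to all such measures, for $0\le k\le d$. Every measure splits uniquely as
$$\mu=\mu^0+\mu^1+\dots+\mu^d+\mu^{\rm u},\tag{2.1}$$
with $\mu^k$ $k$-rectifiable and $\mu^{\rm u}$ unrectifiable. Bi-Lipschitz maps respect this splitting. Here $\mu^0$ is atomic, $\mu^d$ is absolutely continuous, and $\mu^{\rm sc}=\mu-\mu^0-\mu^d$ is the singular continuous part.

**Finitely many parameters.** Section 3 shows that $\mathsf E(\mathcal F,\mu)\ge\|\mu^{\rm sc}\|$ for every finitely parametrized family, with equality for $\mathcal F_\sigma$.

**All $C^1$ fields.** Section 4 shows that $\mathsf E^*(C^1\cap C^{0,1},\mu)=\|\mu^{\rm u}\|$.

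Section 5 discusses consequences. The proofs are in Appendices A–C.

## 3 Finitely parametrized families

**Definition 3.1.** A control family is *finitely parametrized* if it is a countable union of families $\{f_\theta:\theta\in\Theta\}$ such that $\Theta$ is a bounded subset of a Euclidean space, $\sup_\theta\mathrm{Lip}(f_\theta)<\infty$, and $\theta\mapsto f_\theta\in C^0(B)$ is Hölder for each ball $B$.

The union of all networks of finite width and depth with a given Lipschitz activation is such a family.

**Theorem 3.2.** *Let $\mathcal F$ be finitely parametrized, let $\mu$ be singular, atomless and compactly supported, and let $\lambda$ be any measure. There is a diffeomorphism $\Psi=\mathrm{Id}+u$, with $u$ compactly supported and arbitrarily small in $C^\infty$, such that*
$$\Psi_\#\mu\perp\Phi_\#\lambda\qquad\text{for every }\Phi\in\mathcal A_{\mathcal F}.$$

No dimension assumption is made on $\mu$. Its local dimension may equal $0$ or $d$, or oscillate between them. We take $u$ random. Where $\mu$ is spread over many small cubes, a concentration inequality beats the entropy of the parameters. Where $\mu$ is concentrated in a few cubes, only boundedly many of them can be matched at once.

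This is the only obstruction for one-layer networks.

**Theorem 3.3.** *Let $\mu$ be a probability measure. Every finitely parametrized family satisfies $\mathsf E(\mathcal F,\mu)\ge\|\mu^{\rm sc}\|$. If $\sigma$ is Lipschitz and non-affine, then*
$$\mathsf E(\mathcal F_\sigma,\mu)=\mathsf E^*(\mathcal F_\sigma,\mu)=\|\mu^{\rm sc}\|.$$

Thus no finitely parametrized family has the unrestricted TV-UAP, and $\mathcal F_\sigma$ has it at $\mu$ if and only if $\mu^{\rm sc}=0$.

## 4 Continuously differentiable fields

The bad target in Theorem 3.2 is a smooth image of $\mu$, so the obstruction disappears once all smooth fields are allowed. A different one remains, and it applies to all $C^1$ diffeomorphisms at once.

**Theorem 4.1.** *Let $\mu$ be unrectifiable, let $\lambda$ be any measure, and let $\delta>0$. There are $\Psi\in\mathcal A_{\rm Lip}$ and a compact set $K$ with $\mu(\mathbb R^d\setminus K)<\delta$ such that*
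$$\Psi_\#(\mu|_K)\perp\Phi_\#\lambda\qquad\text{for every }C^1\text{ diffeomorphism }\Phi\text{ of }\mathbb R^d.$$
*One can take $\Psi=(\mathrm{Id}+g_J)\circ\dots\circ(\mathrm{Id}+g_1)$, where $\mathrm{Lip}(g_j)\le\frac12$ and $J$ depends only on $d$.*

The proof writes a random message into the small-scale structure of the law. Let $k$ be the number of independent directions in which $\mu$ decomposes into curves near $x$.

- **(S1) An intrinsic scale.** The density $r^{-k}\mu(B(x,r))$ tends to zero. We show that a definite fraction of points cross a suitable small level steeply. The logarithm of the crossing radius, modulo $1$, can then be read from the law alone.
- **(S2) Writing.** A flow of bounded distortion gives this phase a prescribed value at a definite fraction of points.
- **(S3) Repetition.** A uniformly small correction returns the derivative to nearly the identity on most of the mass. Infinitely many symbols can therefore be written with one Lipschitz bound.
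- **(S4) Reading.** Near a point, a $C^1$ image of $\lambda$ looks like a linear image of $\lambda$. Countably many linear maps suffice for the comparison, and at almost every point none of them reproduces a random message.

**Theorem 4.2.** *For every probability measure $\mu$,*
$$\mathsf E^*(C^1\cap C^{0,1},\mu)=\|\mu^{\rm u}\|.$$
*Moreover, $\mu$ is a sum of rectifiable measures if and only if every $\Psi_\#\mu$ with $\Psi\in\mathcal A_{\rm Lip}$ is a TV limit of images of $\mu$ under $C^1$ diffeomorphisms.*

For example, the uniform law on a circle in $\mathbb R^2$ has defect $1$ for every finitely parametrized family and defect $0$ for $C^1$ fields. For the Cantor measure, $\mathsf E^*=1$ in both cases.

## 5 Discussion

*Finitely many switches.* On the line, Theorem 4.1 limits every control family, including the reference family of [1].

**Corollary 5.1.** *If $d=1$, then $\mathsf E^*(C^{0,1},\mu)=\|\mu^{\rm sc}\|$.*

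So piecewise constant and measurable controls lead to different sets of TV-compatible targets precisely when the base has a singular continuous part.

*Choice of base.* The measure $\lambda$ in Theorems 3.2 and 4.1 is arbitrary. Choosing a latent law of the correct dimension, or a countable menu of latent laws, therefore removes neither obstruction.

*Scope.* Theorem 4.2 concerns time-dependent reference flows. We do not determine $\mathsf E(C^1\cap C^{0,1},\mu)$ for unrectifiable $\mu$, nor the defect of nonparametric families of higher smoothness.

## Appendix A. Preliminary results

### A.1 Known results

**(F1)** A diffeomorphism joined to the identity by a smooth compactly supported isotopy is a finite composition of flows of $C_c^\infty$ fields. Indeed, these flows generate a normal subgroup of a group that is simple by [13].

**(F2)** (Besicovitch; see [14, Ch. 2].) The ratio $\lambda(B(x,r))/\nu(B(x,r))$ converges $\nu$-a.e. to the density of the absolutely continuous part of $\lambda$ with respect to $\nu$. Its supremum over $r$ exceeds $s$ on a set of $\nu$-measure at most $C_d\|\lambda\|/s$.

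**(F3)** (Allard's strong constancy lemma [15]; see also [12, 16].) Let $m_j\ge0$ be measures on $\mathbb R^k$, supported in a fixed ball and converging weakly. Suppose $\nabla m_j=\operatorname{div}Y_j+b_j$, where $Y_j,b_j$ are measures with $\|Y_j\|\to0$ and $\sup_j\|b_j\|<\infty$. Then $m_j$ converges in total variation.

We recall the argument for this form. By lower semicontinuity of the norm, we may mollify each $m_j$. Inverting $1-\Delta$ gives $m_j=g_j+h_j$, where $(g_j)$ is precompact in $L^1_{\rm loc}$ and $h_j=-(1-\Delta)^{-1}\operatorname{div}\operatorname{div}Y_j$ tends to zero in weak $L^1$ and in distributions. Since $h_j^-\le|g_j|$, first $h_j^-$ and then $h_j$ tend to zero in $L^1_{\rm loc}$.

The *decomposability bundle* $V(\nu,x)$ of [11] is the smallest measurable field of subspaces containing the tangent lines in every decomposition of a part of $\nu$ into $1$-rectifiable measures. It has the following properties.

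**(V1)** If $\nu'\ll\nu$, their bundles agree $\nu'$-a.e. [11, Prop. 2.9]. By definition, a $C^1$ diffeomorphism transports the bundle by its differential.

**(V2)** For every bounded Borel field $v(x)\in V(\nu,x)$, there is a finite divergence-free vector measure $T=v\nu+T^s$ with $T^s\perp\nu$ [11, Thms. 6.3–6.4].

**(V3)** Let $e$ be a unit vector with $|P_{V(\nu,x)}e|<\varepsilon\le\frac12$ a.e., and let $\gamma>0$. There is a smooth function $w$ with $|w|\le\gamma$ and $|\nabla w|\le2$ everywhere, and $|\nabla w-e|\le2\varepsilon$ off a set of measure at most $\gamma$ [11, 4.12 and 7.5].

**(V4)** If $\dim V(\nu,x)=k$ and $\limsup_{r\to0}r^{-k}\nu(B(x,r))>0$ a.e., then $\nu$ is $k$-rectifiable. This consequence of [12] is [17, Prop. 3.1], where it is credited to De Philippis and Marchese.

The upper $d$-density of any measure is positive almost everywhere. Hence an unrectifiable $\nu$ satisfies, at a.e. $x$,
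$$k:=\dim V(\nu,x)<d,\qquad r^{-k}\nu(B(x,r))\to0.\tag{A.1}$$

### A.2 Transport of rectifiable measures

**Lemma A.1.** *If $\mu^{\rm u}=0$ and $\Psi\in\mathcal A_{\rm Lip}$, then $\Psi_\#\mu$ is a TV limit of images of $\mu$ under finite compositions of flows of $C^1_c$ fields. If $\mu^{\rm sc}=0$, fields in $C_c^\infty$ suffice.*

*Proof.* The two measures have the same mass in each dimension and the same atomic weights. Suppose $d\ge2$.

Up to a small mass, $\mu$ is carried by finitely many disjoint compact sets. Each is an atom, or carries a piece of one $\mu^k$ and lies in a $C^1$ graph $y=g(z)$ over a $k$-plane. For $0<k<d$, choose a smooth $\tilde g$ uniformly close to $g$. The flow of $(0,\tilde g(z)-g(z))$, cut off near that compact set, moves it onto the graph of $\tilde g$. We may thus assume all graphs are smooth.

Approximate the densities by step functions and subdivide. For all large $N$, this approximates each piece in TV by uniform measures of mass $1/N$ on disjoint closed $k$-cubes, lifted to the graph and lying near the piece. Treat $\Psi_\#\mu$ likewise. After discarding a small mass, both sides have corresponding atoms and equally many cubes of each dimension.

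By the disc theorem [18], a compactly supported isotopy carries one disjoint collection of embedded cubes and points onto the other, respecting the parametrizations. For $k=d$ we choose these to preserve orientation. Now apply (F1).

For $d=1$, make the same approximation between consecutive retained atoms. Since $\Psi$ is increasing, the two collections have the same order. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 3.2

Assume $\|\mu\|,\|\lambda\|\le1$. Fix the number of switches, the subfamilies used, and a bound on the times. By Grönwall's inequality, this writes $\mathcal A_{\mathcal F}$ as a countable union of classes $\mathcal K$ of $L$-bi-Lipschitz maps. On each ball, each class has uniform $\delta$-nets with at most $C\delta^{-p}$ elements.

Put $n_j=2^{2^j}$, $\delta_j=e^{-n_j}$ and $\rho_j=\delta_{j+1}^{1/2}$. Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)^2=1$. With independent standard Gaussian vectors $\xi_{j,z}$, set
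$$u_j(x)=\rho_j\sum_z\chi(x/\delta_j-z)\,\xi_{j,z},\qquad\Psi_j=\mathrm{Id}+u_1+\dots+u_j,$$
summing over the $z$ with $\operatorname{dist}(\delta_jz,\operatorname{supp}\mu)\le\sqrt d$. For $x\in\operatorname{supp}\mu$, the law of $u_j(x)$ is $\mathcal N(0,\rho_j^2I)$.

Almost surely, $\max_z|\xi_{j,z}|\le n_j$ for large $j$. Then $\Psi_j$ converges in $C^\infty$ to some $\Psi=\mathrm{Id}+u$, and $\|\Psi-\Psi_j\|_\infty\le\delta_{j+1}$ for large $j$. With positive probability, $u$ lies in a prescribed neighborhood of zero and $\mathrm{Lip}(u)<\frac12$.

We show that the conclusion holds almost surely on this event. It suffices to treat one class $\mathcal K$ and compactly supported $\lambda$. Call a cube of the grid $\delta_j\mathbb Z^d$, and each of its points, *light at $j$* if its $\mu$-mass is at most $n_j^{-7}$, and *heavy at $j$* otherwise.

**Step 1: points that are eventually light.** Let $\mu_0$ be the restriction of $\mu$ to the points that are light at all $j\ge j_0$. Let $E$ be a compact Lebesgue-null set. We claim that almost surely
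$$\mu_0\{x:\Psi(x)\in\Phi(E)\}=0\qquad\text{for all }\Phi\in\mathcal K.\tag{B.1}$$

Take an open $U$ with $E\subset U\subset E^1$. The density $g_\Phi$ of $\Phi_\#(\mathcal L^d|_U)$ is at most $L^d$, and at least $L^{-d}$ on $\Phi(U)$. Let $\varphi_j$ be the centered Gaussian density with covariance $\sum_{i>j}\rho_i^2I$. Then
$$H_j(\Phi)=\int(g_\Phi*\varphi_j)(\Psi_j(x))\,d\mu_0(x)$$
is a martingale. Since $(g_\Phi*\varphi_j)(y)=\int_U\varphi_j(y-\Phi(w))\,dw$,
$$H_j(\Phi)\le\rho_{j+1}^{-d}|U|,\qquad|H_j(\Phi)-H_j(\Phi')|\le C\rho_{j+1}^{-d-1}\|\Phi-\Phi'\|_{L^\infty(U)}.$$

For $j\ge j_0$, changing $\xi_{j,z}$ changes $H_j(\Phi)$ by at most $L^d$ times the $\mu_0$-mass of $2^d$ cubes. The squares of these bounds sum to at most $Cn_j^{-7}$. McDiarmid's bounded differences inequality, applied conditionally on the earlier generations, gives
$$\mathbb P\big(H_j(\Phi)-H_{j-1}(\Phi)>1/n_j\big)\le e^{-cn_j^5}.$$
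A $\rho_{j+1}^{d+2}$-net of $\mathcal K$ has at most $e^{Cn_j^4}$ elements. So for large $j$, independently of $U$, we have $\sup_\Phi(H_j-H_{j-1})\le2/n_j$ with probability at least $1-e^{-n_j}$.

Fix a large $j_1$ and choose $U$ so small that $H_{j_1}\le1/n_{j_1}$. By Fatou's lemma, the left side of (B.1) is at most $L^d\liminf_jH_j(\Phi)$. This is at most $C/n_{j_1}$ for all $\Phi$, with probability tending to one as $j_1\to\infty$. The claim follows.

The singular part of $\lambda$ is carried by countably many such sets $E$. Also, $\Psi_\#\mu_0$ is singular to Lebesgue measure. Hence $\Psi_\#\mu_0\perp\Phi_\#\lambda$ for all $\Phi\in\mathcal K$.

**Step 2: points that are heavy infinitely often.** Write $n=n_{j+1}$ and $\delta=\delta_{j+1}$. Pick a representative $y\in\operatorname{supp}\mu$ in each cube heavy at $j+1$; there are at most $n^7$. Let $Y_j$ be the set of centers of the cubes of that grid with $\lambda$-mass at least $n^{-8}$. Say that $\Phi$ *matches* $y$ if
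$$\operatorname{dist}(\Psi_j(y),\Phi(Y_j))\le\delta^{3/4}.$$

Condition on $u_1,\dots,u_{j-1}$. For fixed $\Phi$ and $y$, this event has probability at most $Cn^8\delta^{d/4}$, even if the tolerance is doubled. The events are independent for representatives at mutual distance greater than $2\sqrt d\,\delta_j$. Using a $\delta$-net, the probability that some $\Phi$ matches $N$ such representatives is at most
$$C\delta^{-p}\,(Cn^{15}\delta^{d/4})^N.$$
This is summable in $j$ if $N>4p/d$. So almost surely, for large $j$ and all $\Phi$, the cubes with matched representatives lie in a union $W_j(\Phi)$ of boundedly many cubes of generation $j$.

Fix $\Phi$, and let $A$ be the set of $x$ such that
$$\lim_{r\to0}\frac{\Phi_\#\lambda(B(\Psi x,r))}{\Psi_\#\mu(B(\Psi x,r))}>0.$$
Suppose $x\in A$ is heavy at $j+1$, with $j$ large. Then $B(\Psi x,2\sqrt d\,\delta)$ has $\Phi_\#\lambda$-mass at least $c(x)n^{-7}$. Its preimage under $\Phi$ meets boundedly many cubes of side $\delta$, so one of them has its center in $Y_j$. Thus $x\in W_j(\Phi)$.

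Since $\mu$ is atomless, $\mu(W_j(\Phi))\to0$. Hence the points of $A$ that are eventually heavy form a null set. Any other point that is heavy infinitely often is light at $j$ and heavy at $j+1$ for infinitely many $j$. The light part of $W_j(\Phi)$ has mass at most $Cn_j^{-7}$, so these points of $A$ are null by Borel–Cantelli. By (F2), this completes the proof. ∎

### B.2 Proof of Theorem 3.3

For the lower bound, apply Theorem 3.2 to restrictions of $\mu^{\rm sc}$ to large balls, with $\lambda=\mu$. The resulting $\Psi$ belongs to $\mathcal A_{C^{0,1}}$ by (F1).

For the upper bound, put $\mu'=\mu^0+\mu^d$. By Lemma A.1, it suffices to approximate $\Xi_\#\mu'$ when $\Xi$ is a composition of flows of $C_c^\infty$ fields.

**Densities.** We find $\Phi_n\in\mathcal A_{\mathcal F_\sigma}$ such that $\Phi_n\to\Xi$ locally uniformly and $(\Phi_n)_\#\to\Xi_\#$ strongly on $L^1$. Pushforwards are isometries of $L^1$, so it is enough to consider $\Xi=\Phi_1^v$.

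Some mollification of $\sigma$ is non-affine, hence non-polynomial. Its ridge functions span a dense subspace of $C^1_{\rm loc}$ [19, Thm. 4.1]. Replacing the convolution by Riemann sums, we approximate $v$ in $C^0_{\rm loc}\cap W^{1,1}_{\rm loc}$ by sums $f=f_1+\dots+f_m$ with $f_i\in\mathcal F_\sigma$.

For $\rho\in C^1_c$, integration by parts gives
$$(\Phi_h^{f_i})_\#\rho=\rho-\int_0^h(\Phi^{f_i}_s)_\#\operatorname{div}(f_i\rho)\,ds.$$
In particular, these groups are strongly continuous on $L^1$. Put $Q_h=\Phi_h^{f_m}\circ\dots\circ\Phi_h^{f_1}$ and $\rho_t=(\Phi_t^v)_\#\rho$. Uniformly for $t\in[0,1]$,
$$\|(Q_h)_\#\rho_t-\rho_{t+h}\|_{L^1}\le h\|\operatorname{div}((f-v)\rho_t)\|_{L^1}+o(h).$$
Summing over $1/h$ steps controls $\|(Q_h^{1/h})_\#\rho-\rho_1\|_{L^1}$. Local uniform convergence follows from the Lie–Trotter formula [1, Lem. A.1] and Grönwall's inequality. A diagonal choice gives $\Phi_n$.

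**Atoms.** Let $X$ be a tuple of $N$ atoms carrying most of $\mu^0$, and let $Y=\Xi(X)$. By density of the span, there are $f_1,\dots,f_{dN}\in\mathcal F_\sigma$ whose values on $Y$ form a basis of $\mathbb R^{dN}$. The composition $\Gamma_\alpha$ of their time-$\alpha_i$ flows satisfies
$$\Gamma_\alpha(Y)=Y+A\alpha+o(|\alpha|)$$
with $A$ invertible. By Brouwer degree, as in [1, Prop. 5.3], $\Phi_n(X)=\Gamma_{\alpha_n}(Y)$ for some $\alpha_n\to0$. The attainable maps $\Gamma_{\alpha_n}^{-1}\circ\Phi_n$ send $X$ exactly to $Y$, and their pushforwards still converge strongly to $\Xi_\#$ on $L^1$. ∎

## Appendix C. Proofs of Sections 4 and 5

### C.1 Reading a symbol

Fix $\beta=10^{-3}$ and an integer $0\le k<d$. For the *profile* $m(r)=\nu(B(x,r))$ of a pair $(\nu,x)$, define the passage radius
$$R_t(m)=R_t(\nu,x)=\sup\{r\in(0,1]:m(r)<tr^k\},\qquad\sup\emptyset=0.$$
It is nondecreasing in $t$. If $\nu$ has compact support, it tends to zero as $t\to0$, uniformly on the support. Write $t_s=te^{-\beta s}$, and define the *phase*
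$$F_t(\nu,x)=\int_5^6\log R_{t_s}(\nu,x)\,ds.$$

Let $\Lambda=\Lambda(d)$ be the constant in (C.2). We say that $(\nu,x)$ *carries* $a\in\mathbb R/\mathbb Z$ at level $t$ with error $\eta\le1$ if there is a nonincreasing $\ell:[3,8]\to\mathbb R$ with $\ell(3)-\ell(8)\le\Lambda$, with $\int_5^6\ell\equiv a$, and with
$$\ell(s+\eta)-\eta\le\log R_{t_s}(\nu,x)\le\ell(s-\eta)+\eta\qquad(3+\eta\le s\le8-\eta).\tag{C.1}$$
In that case, $F_t(\nu,x)$ is within $(1+\Lambda)\eta$ of $a$ modulo $1$.

Two profiles are *$\delta$-close on $I$* if $m_1(e^{-\delta}r)\le e^\delta m_2(r)$ and $m_2(e^{-\delta}r)\le e^\delta m_1(r)$ for all $r\in I$.

**Lemma C.1.** *Let $m_1,m_2$ be $\delta$-close on $I=(r_-,r_+]\subset(0,1]$. Suppose $R_{t_s}(m_1)\in I$ for $s\in[s_0,s_1]$, and $R_{t_{s_0}}(m_2)\le r_+$. With $\eta=d\delta/\beta$,*
$$e^{-\eta}R_{t_{s+\eta}}(m_1)\le R_{t_s}(m_2)\le e^{\eta}R_{t_{s-\eta}}(m_1)\qquad(s_0+\eta\le s\le s_1-\eta).$$

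*Proof.* If $r\in I$ and $m_1(r)<t_{s+\eta}r^k$, then $m_2(e^{-\delta}r)<t_s(e^{-\delta}r)^k$. This gives the first inequality. The second is trivial if $R_{t_s}(m_2)\le r_-$, and follows by symmetry otherwise. ∎

Errors therefore add under such comparisons. We use the following consequence, which we call *persistence*. Suppose $\nu$ has compact support, and points of the support carry a symbol with the radii in (C.1) bounded below. Remove mass at most $\gamma$, and apply a homeomorphism that moves points by at most $\gamma$. Each new profile lies between $m(r-2\gamma)-\gamma$ and $m(r+2\gamma)$. Masses of balls of fixed radius are bounded below on the support. So the symbol is still carried, with an extra error tending to zero uniformly as $\gamma\to0$.

### C.2 Structure of unrectifiable measures

Write points as $(z,y)\in\mathbb R^k\times\mathbb R^{d-k}$, and let $V_0=\mathbb R^k\times\{0\}$ and $\pi(z,y)=z$. Normalize $dz$ so that the unit ball has measure one; for $k=0$, it is a unit point mass. Call a compactly supported $\nu$ *$\varepsilon$-horizontal* if $\|P_{V(\nu,x)}-P_{V_0}\|\le\varepsilon$ a.e. Below, $\varepsilon$ is small in terms of $d$.

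**Lemma C.2 (Horizontal translations).** *If $\nu$ is $\varepsilon$-horizontal, there are $r_0>0$ and $\nu'\le\nu$ with $\|\nu-\nu'\|\le2d\varepsilon\|\nu\|$ such that*
$$\nu'(E)\le\nu\big((E+v)^{5d\varepsilon|v|}\big)$$
*for all Borel sets $E$ and all $v\in V_0$ with $|v|\le r_0$.*

*Proof.* Let $e$ be a coordinate vector of $V_0$. Apply (V2) to $P_{V(\nu,x)}e$. Write $T=bm$ with $m=\nu+|T^s|$, and choose a Borel set $A$ with $\nu=m|_A$. The superposition principle [20, Thm. 8.2.1] gives a measure $\mathbf P$ on integral curves $\xi:[0,1]\to\mathbb R^d$ of $b$, all of whose time marginals equal $m$.

By Fubini's theorem, some $s_0\in(0,1)$ is a Lebesgue point of $b\circ\xi$ and $\mathbf 1_A\circ\xi$ for almost every curve. Let $G$ consist of the curves with $\xi(s_0)\in A$ such that, for $0<|s|\le2r_0$:

- $|\xi(s_0+s)-\xi(s_0)-se|\le2\varepsilon|s|$;
- $\xi\in A$ for a fraction at least $1-\varepsilon$ of the times between $s_0+s$ and $s_0+(1+\varepsilon)s$.

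For small $r_0$, $\mathbf P(G)\ge(1-\varepsilon)\|\nu\|$. Let $\nu_1\le\nu$ be $1-\varepsilon$ times the time-$s_0$ marginal of $\mathbf P|_G$. Averaging over the times in the second condition gives
$$\nu_1(E)\le\nu\big((E+se)^{5\varepsilon|s|}\big)\qquad(|s|\le r_0).$$
By (V1), we can repeat this with $\nu_1$ and the next coordinate vector. After $k$ steps we obtain $\nu'$. ∎

**Lemma C.3 (Blow-ups).** *Let $\nu$ be $\varepsilon$-horizontal. Then $\pi_\#\nu\ll dz$. Moreover, the following holds at a.e. $x$. Write $V(\nu,x)=\{(z,Az)\}$ and $y'=y-Az$. Suppose $r_j\to0$ and $\nu_j=c_j\nu(x+r_j\,\cdot)$ has mass at most $1$ in $B(0,1)$. Then a subsequence converges weakly in the open unit ball to a product $dz\otimes\omega(dy')$. Along it, $\pi_\#(\chi\nu_j)$ converges in TV for every smooth $\chi\ge0$ compactly supported in that ball.*

*Proof.* Apply (V2) to the fields $(e_l,A(x)e_l)$, $l\le k$, and use (F2). In the coordinates $(z,y')$, this gives $\partial_{z_l}\nu_j=\operatorname{div}X_{j,l}$ with $|X_{j,l}|(B(0,1))\to0$. Weak limits are therefore independent of $z$, and $\pi_\#(\chi\nu_j)$ satisfies (F3).

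If $\pi_\#\nu$ charged a null set, restrict $\nu$ to its preimage. At a.e. point there are $r_j\to0$ with $\nu(B(x,r_j))\le2^{d+1}\nu(B(x,r_j/2))$. Blowing up along these radii, singular measures would converge in TV to a nonzero absolutely continuous measure. This is impossible. ∎

The next proof uses a counting argument in the spirit of Allard's integrality theorem.

**Lemma C.4 (Steep passages).** *There is $M_0=M_0(d)$ with the following property. If $\nu$ is $\varepsilon$-horizontal, then for all small $\tau$, one of the levels $t\in\{\tau,2\tau/3\}$ satisfies*
$$\nu\{x:R_t(\nu,x)\le M_0R_{t_{10}}(\nu,x)\}\ge\|\nu\|/10.$$

*Proof.* Disintegrate $\nu=\int\nu_z\,dz$. A *$t$-cluster* of $\nu_z$ is a ball $D\subset\mathbb R^{d-k}$, with rational center and rational radius at most $1$, such that
$$0.95\,t\le\nu_z(D)\le\nu_z(10D)\le1.05\,t.$$
Let $X_t$ be the set of points lying in a $t$-cluster of their fiber. Let $N_t$ be the set where $R_t>M_0R_{t_{10}}$.

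*First, $\nu(N_t\setminus X_t)\to0$ as $t\to0$.* Each $x\in N_t$ has a radius $r\le R_t(\nu,x)$ with
$$\nu(B(x,r))<tr^k,\qquad\nu(B(x,r/M_0))\ge t_{10}(r/M_0)^k.$$
At a point where Lemma C.3 applies, take any sequence of such pairs $(r,t)$ with $r\to0$. Blow up with the factors $(tr^k)^{-1}$. For $M_0$ large and $\varepsilon$ small, the two inequalities give
$$\omega\{|y'|<100/M_0\}\le1.04,\qquad\omega\{|y'|\le2/M_0\}\ge0.96.$$

Use two cutoffs in $y'$, one passing from $1$ to $0$ between radii $2/M_0$ and $3/M_0$, the other between $50/M_0$ and $100/M_0$. Their fiberwise integrals converge in $L^1(\{|z|<\frac12\})$ to constants in $[0.96,1.04]$. Outside a set of fibers carrying vanishing mass, $\{|y'|\le3/M_0\}$ therefore lies in a cluster. Hence
$$\nu(B(x,r/M_0)\setminus X_t)=o\big(\nu(B(x,r/M_0))\big).$$
Egorov's theorem and the Besicovitch covering theorem prove the assertion.

*Second, $\nu(X_\tau\cap X_{2\tau/3})\le\frac34\|\nu\|$.* In a fixed fiber, choose disjoint $\tau$-clusters $D_i$ such that the balls $5D_i$ cover all $\tau$-clusters. Let $D'$ be a $(2\tau/3)$-cluster meeting $5D_i$. It is smaller than $D_i$, since otherwise $10D'\supset D_i$ would be too heavy. So $D'\subset7D_i$.

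Any two such clusters intersect, because $2\cdot0.95\cdot\frac23>1.05$. They are therefore all contained in $5D'$ for one of nearly maximal radius, and their union has mass at most $0.7\tau\le\frac34\nu_z(D_i)$. Sum over $i$ and integrate in $z$.

Thus $\nu(N_\tau\cap N_{2\tau/3})\le0.8\|\nu\|$ for small $\tau$, which proves the lemma. ∎

### C.3 Writing one symbol

A *$c$-chain* is a sequence $\psi^0=\mathrm{Id}$, $\psi^j=(\mathrm{Id}+h_j)\circ\psi^{j-1}$, $1\le j\le J$, with $h_j\in C_c^\infty$ and $\|Dh_j\|_\infty\le c<1$.

**Proposition C.5.** *There are $c_*,C_*>0$, depending only on $d$, and for each large integer $P$ a length $J=J(d,P)$, with the following property. For every $\alpha>0$ there is $\varepsilon>0$ such that, if $\nu$ is unrectifiable and $\varepsilon$-horizontal, $\gamma>0$, and $\tau$ is small enough, then every $a\in\mathbb R/\mathbb Z$ admits a level $t\in\{\tau,2\tau/3\}$, a $\frac1{10}$-chain $(\psi^j)$, and compact sets $W\subset K\subset\operatorname{supp}\nu$ satisfying:*

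1. *Each $\psi^j$ is the identity outside $(\operatorname{supp}\nu)^\gamma$ and moves points by at most $\gamma$.*
2. *$\nu(\mathbb R^d\setminus K)\le\gamma$, and $\|D\psi^j-I\|\le\alpha$ on $K$ for all $j$.*
3. *$\nu(W)\ge c_*\|\nu\|/P$. For $x\in W$, the pair $(\psi^J_\#(\nu|_K),\psi^Jx)$ carries $a$ at level $t$ with error $C_*e^{-P}$. The radii in (C.1) lie in $[r_-,\gamma]$ for some $r_->0$.*

*Proof.* Choose $\theta>0$ with $\big((1-2\theta)/(1+\theta)^2\big)^d\ge e^{-\beta}$ and $\theta<\frac14$. Set
$$c_1=\frac{\theta}{4M_0},\quad\kappa=\frac{c_1\theta}{24},\quad c_2=\frac{c_1\kappa}{12},\quad M=\frac{26}\kappa,\quad M_1=\frac{16M}\theta,\quad\Lambda=\log\frac{M_1}{c_2}.\tag{C.2}$$
After $P$ and $\alpha$, we choose a large aspect ratio $N$, then $\varepsilon$, and finally $\tau$. Constants $c,C$ depend only on $d$.

Apply Lemma C.2 twice to obtain $\nu''\le\nu'\le\nu$ with a common $r_0\le1$. Take $t$ from Lemma C.4. By (F2) and (A.1), there is a compact $S\subset\operatorname{supp}\nu$ with $\nu(S)\ge\|\nu\|/20$ on which $R_t$ is bounded away from zero, $R_t\le M_0R_{t_{10}}$, and
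$$\nu(B(x,r))\le e^\beta\nu''(B(x,r))\qquad\text{for all }r.$$
Define
$$|(z,y)|_*=\max(|z|/N,|y|),\qquad\varrho(p)=\inf_{q\in S}\big(R_t(\nu,q)+|p-q|_*\big).$$
The function $\varrho$ is positive and $1$-Lipschitz for $|\cdot|_*$, and $\sup_S\varrho\to0$ as $\tau\to0$.

**Step 1: masses of cylinders.** Put $r_1=r_0/(3N)$ and
$$Z(p;b,h)=\{|z-z_p|\le b,\ |y-y_p|\le h\}.$$
Note that $Z(p;(1-\theta)r,\theta r)\subset B(p,r)$. Let $(\lambda_1,\lambda_2)$ be $(\nu'',\nu')$ or $(\nu',\nu)$. Suppose $b_1,b_2\le r_1$, $b_1/b_2\in[1/N,N]$ and $|z_p-z_q|\le Nb_1$. With $b_0=\theta\min(b_1,b_2)$,
$$b_2^{-k}\lambda_2\big(Z(p;b_2,h+|y_p-y_q|+\theta b_0)\big)\ge e^{-\beta}b_1^{-k}\lambda_1\big(Z(q;b_1,h)\big).\tag{C.3}$$

To see this, average to find a horizontal translate $q'$ of $q$, at distance at most $b_1+b_0$, with
$$\lambda_1(Z(q';b_0,h))\ge\Big(\frac{b_0}{b_1+b_0}\Big)^k\lambda_1(Z(q;b_1,h)).$$
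Assume $15dN^2\varepsilon\le\theta^2$. Lemma C.2 bounds the left side by $\lambda_2(Z((z,y_q);(1+\theta)b_0,h+\theta b_0))$ for every $z$ with $|z-z_p|\le b_2-2b_0$. Integrating over these $z$ gives (C.3).

We draw three consequences. First, if $h\ge2\varrho(p)$, choose $q\in S$ with $R_t(\nu,q)+|p-q|_*<h$. For $h\le r_1$ we have $\nu''(Z(q;h,h))\ge t_1h^k$, so
$$\nu'(Z(p;b,3h))\ge t_2b^k\qquad(b,h\le r_1,\ \ 1/N\le b/h\le N).\tag{C.4}$$

Second, let $\psi$ be a homeomorphism that preserves $z$ and satisfies $|\psi(p)-p|\le M'\varrho(p)$, where $1\le M'\le M$. Then
$$R_{t_3}(\psi_\#\nu',\psi x)\le16M'\varrho(x)/\theta\qquad(x\in S).\tag{C.5}$$
Indeed, for $r$ between this bound and $r_1$, put $h=\theta r/(8M')$. On $Z(x;(1-\theta)r,3h)$ we have $\varrho\le4h$, so $\psi$ maps this cylinder into $B(\psi x,r)$. Now apply (C.4). For $r\ge r_1$, the ball contains $\psi(B(x,r_1/(4M)))$, whose mass is bounded below independently of $\tau$.

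Third,
$$\nu'\big(Z(x;b,c_1\varrho(x))\big)<t_8b^k\qquad(x\in S,\ \ c_2\varrho(x)\le b\le c_1\varrho(x)).\tag{C.6}$$
By steepness, there is $r\ge\varrho(x)/(2M_0)$ with $\nu(B(x,r))<t_{10}r^k$. By (C.5) for the identity, $r\le16\varrho(x)/\theta$. Apply (C.3) with $b_1=b$, $b_2=(1-\theta)r$ and $h=c_1\varrho(x)\le\theta r/2$.

**Step 2: separated regions.** Sort the points of $S$ by $n=\lfloor\log\varrho\rfloor$, and keep a residue class of $n$ modulo $P$ of largest mass. For each retained $n$, cut the corresponding set by a grid of boxes that are cubes in the coordinates $(z/N,y)$, with side $\kappa e^n/(16\sqrt d)$. Color the grid periodically with $C$ colors, so that boxes of one color are at $*$-distance at least $100M_1e^n$. Keep a color of largest mass.

This leaves finitely many nonempty *cores* $C_i\subset S$ of total mass at least $c\|\nu\|/P$. Pick $x_i=(z_i,y_i)\in C_i$ and put $\varrho_i=\varrho(x_i)$.

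Let $H_i\subset\mathbb R^{d-k}$ be the largest ball centered at $y_i$, of radius at most $6\varrho_i$, on which $\varrho(z_i,\cdot)\ge\kappa\varrho_i$. Its radius is at least $\varrho_i/2$. If the radius equals $6\varrho_i$, put $y_i^*=y_i$. Otherwise choose $y_i^*\in H_i$ with $\varrho(z_i,y_i^*)=\kappa\varrho_i$. On
$$\Omega_i=\{|z-z_i|\le N\kappa\varrho_i/4\}\times H_i^{\kappa\varrho_i/4}$$
we have $\kappa\varrho_i/2\le\varrho\le8\varrho_i$. For large $P$, the sets $\Omega_i$ are therefore disjoint.

Moreover, if $j\ne i$ and $\Omega_j$ meets $O_i=\{p:|p-x_i|_*\le4M_1\varrho_i\}$, then
$$\varrho_j\le e^{1-P}\varrho_i.\tag{C.7}$$
The same value of $n$ is excluded by the coloring. Larger values are excluded because $\varrho\le5M_1\varrho_i$ on $O_i$.

**Step 3: setting the phase at $x_i$.** Choose smooth cutoffs with values in $[0,1]$ and gradients of the natural size:

- $\zeta_i(z)=1$ for $|z-z_i|\le N\kappa\varrho_i/8$, with support within twice that radius;
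- $\chi_i^0(y)=1$ on $B(y_i,\kappa\varrho_i/8)$, with support within twice that radius;
- $\chi_i^1(y)=1$ on $H_i$, with support in $H_i^{\kappa\varrho_i/4}$.

Define
$$f_i^0=-P\,\zeta_i\chi_i^0\,(0,y-y_i),\qquad f_i^1=-\log(12/\kappa)\,\zeta_i\chi_i^1\,(0,y-y_i^*),$$
and $\psi_{i,u}=\Phi_u^{f_i^1}\circ\Phi_1^{f_i^0}$ for $u\in[0,1]$. Where $\zeta_i=1$, the first flow contracts the core vertically by $e^{-P}$. The second acts on $H_i$ as a homothety with center $y_i^*$ and ratio $(\kappa/12)^u$.

Both fields are supported in $\Omega_i$, are $L$-Lipschitz with $L=CP$, and have $z$-derivatives bounded by $L/N$. Points of $\Omega_i$ move by at most $13\varrho_i\le M\varrho$.

Let $m_u$ be the profile of $((\psi_{i,u})_\#\nu',\psi_{i,u}x_i)$. The preimage of its ball of radius $c_2\varrho_i$ lies in $Z(x_i;c_2\varrho_i,c_1\varrho_i)$. By (C.5) and (C.6),
$$c_2\varrho_i\le R_{t_8}(m_u)\le R_{t_3}(m_u)\le M_1\varrho_i.\tag{C.8}$$
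For $u=0$, the same argument gives $R_{t_8}(m_0)\ge c_1\varrho_i$.

We claim that $R_{t_3}(m_1)\le8\kappa\varrho_i/\theta=c_1\varrho_i/3$. Let $8\kappa\varrho_i/\theta\le r\le M_1\varrho_i$ and $b=(1-\theta)r$.

- If $H_i$ has radius $6\varrho_i$, use (C.4) with $p=x_i$ and $h=2\varrho_i$. The image of this cylinder has vertical diameter at most $\kappa\varrho_i\le\theta r$.
- Otherwise use (C.4) with $p=(z_i,y_i^*)$ and $h=\theta r/4$. The first flow moves points by at most $\kappa\varrho_i/4$, and the second moves them toward $y_i^*$. So the image lies within vertical distance $3h+\frac54\kappa\varrho_i\le\theta r$ of $\psi_{i,1}x_i$.

In both cases $m_1(r)\ge t_2b^k\ge t_3r^k$, proving the claim.

The phase of $m_u$ is continuous in $u$ by Lemma C.1, and it changes by at least $\log3>1$. Choose $u_i$ at which it equals $a$ modulo $1$. Write $\psi_i=\psi_{i,u_i}$, and let $\psi$ be the composition of all the $\psi_i$.

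**Step 4: the phase on the cores.** Let $x=(z,y)\in C_i$ and $v=(z-z_i,0)$. We have three facts:

- $\psi_i$ commutes with translation by $v$ within the strip where $\zeta_i=1$, and $|\psi_ix-\psi_ix_i-v|\le e^{-P}\varrho_i$.
- By (C.7), $|\psi(p)-\psi_i(p)|\le13e^{1-P}\varrho_i$ whenever one of these two points lies in $O_i$.
- If $5d\varepsilon Ne^{2L}\le e^{-P}$, the thickening in Lemma C.2 for $\pm v$ is at most $e^{-P}\varrho_i$ after applying $\psi_i$.

Take $N\ge64M_1/\kappa$, so that the balls below lie in that strip. Apply Lemma C.2 to their preimages. For $r\le2M_1\varrho_i$ and $\delta_i=100e^{-P}\varrho_i$, we obtain
$$m_{u_i}(r)\le\psi_\#\nu\big(B(\psi x,r+\delta_i)\big),\qquad\psi_\#\nu''\big(B(\psi x,r)\big)\le m_{u_i}(r+\delta_i).$$

Now apply (F2) to $\psi_\#(\nu-\nu'')$ and $\psi_\#\nu$. Outside a set of $x$ of measure $Ce^P\varepsilon\|\nu\|$, the masses of every ball centered at $\psi x$ under $\psi_\#\nu$ and $\psi_\#\nu''$ agree up to a factor $1+e^{-P}$. For small $\varepsilon$, this leaves at least half the mass of the cores.

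At the remaining points, the profile of $(\psi_\#\nu,\psi x)$ is $Ce^{-P}$-close to $m_{u_i}$ on $(c_2\varrho_i/2,2M_1\varrho_i]$. Its radius $R_{t_3}$ is at most $2M_1\varrho_i$ by (C.5). By Lemma C.1 and (C.8), the pair carries $a$ with error $Ce^{-P}$, using $\ell(s)=\log R_{t_s}(m_{u_i})$.

**Step 5: restoring the derivative.** The map $\psi$ is the composition of the time-one flows of $\sum_if_i^0$ and $\sum_iu_if_i^1$. Cut these into $J(d,P)$ steps $\mathrm{Id}+h_j$ with $\|Dh_j\|_\infty\le1/(40d)$. Their $z$-derivatives are $O(1/N)$. Here implied constants depend on $d$ and $P$.

Successively for $j=1,\dots,J$, replace $h_j$ by
$$\bar h_j=h_j-\sum_{l>k}w_l\,\partial_lh_j.$$
Here $w_l$ comes from (V3), with a tolerance $\gamma'$, for the direction $e_l$ and the image of the retained measure under the steps already corrected. We have
$$D\bar h_j=Dh_j\,P_{V_0}+\sum_{l>k}\partial_lh_j\otimes(e_l-\nabla w_l)-\sum_{l>k}w_l\,D\partial_lh_j.$$
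For small $\gamma'$, this gives $\|D\bar h_j\|_\infty\le\frac1{10}$.

If the current measure is $O(\varepsilon+1/N)$-horizontal, it also gives $\|D\bar h_j\|=O(\varepsilon+1/N)$ off mass $d\gamma'$, which we discard. By (V1), the next measure is again $O(\varepsilon+1/N)$-horizontal. So property 2 holds for $N$ large and $\varepsilon,\gamma'$ small.

The corrected composition tends uniformly to $\psi$ as $\gamma'\to0$, so persistence gives property 3. Finally, the supports do not grow, and the diameters of the $\Omega_i$ tend to zero with $\tau$. This gives property 1. ∎

### C.4 Proof of Theorem 4.1

Fix $P$ so large that $\eta=3C_*e^{-P}$ satisfies
$$(1+\Lambda)\eta<\frac1{2P^2},\qquad\frac2{P^2}<\frac{c_*}P.$$
Symbols will be the $P^2$ multiples of $P^{-2}$ in $\mathbb R/\mathbb Z$.

**Step 1: writing a sequence $(a_n)$.** We construct decreasing compact sets $K_n$ and $\frac12$-chains $(\Psi_n^j)_{j\le J}$ such that
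$$\|D\Psi_n^j-I\|<1/100\quad\text{on }K_n\text{, for all }j.\tag{C.9}$$
Start with the identity chain and $\mu(\mathbb R^d\setminus K_0)<\delta/2$.

At stage $n$, put $G=\Psi_{n-1}^J$. Let $U\supset K_{n-1}$ be the open set where the inequalities (C.9) for stage $n-1$ hold. Choose a small $\alpha$ and the corresponding $\varepsilon$.

After discarding a small mass, split $K_{n-1}$ into finitely many disjoint compact pieces. We require each piece to lie in a dyadic cube of side $2^{-n}$, and the image under $G$ of its measure to be $\varepsilon$-horizontal, for some $k$ and some orthonormal coordinates.

Apply Proposition C.5 to each image, with symbol $a_n$ and a common $\tau_n\le1/n$ that depends only on $a_1,\dots,a_{n-1}$. For small $\gamma$, the chains have disjoint supports in $G(U)$ and combine into one chain $(\psi^j)$. The passage radii in property 3 are then smaller than the gaps between pieces, so the other pieces do not affect them.

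Let $W_n\subset K_n$ be the preimages under $G$ of the unions of the sets $W$ and $K$. Removing null sets, we may assume $K_n=\operatorname{supp}(\mu|_{K_n})$. Define
$$\Psi_n^j=\Psi_{n-1}^j\circ G^{-1}\circ\psi^j\circ G,$$
so that $\Psi_n^J=\psi^J\circ G$.

Outside $U$, nothing changes. On $U$, the matrix $D\Psi_n^j(D\Psi_n^{j-1})^{-1}$ is a product of four matrices within $1/99$ of $I$ and one within $1/10$ of $I$. So this is again a $\frac12$-chain. Since (C.9) was strict on a compact set, it persists on $K_n$ when $\alpha$ and $\gamma$ are small.

The displacement and mass loss at each stage can be made arbitrarily small in terms of all earlier stages. We make them so small that the chains converge uniformly, $K=\bigcap_nK_n$ has $\mu(\mathbb R^d\setminus K)<\delta$, and persistence adds at most $\eta/3$ to the error of each stage.

The limit $\Psi$ of $\Psi_n^J$ has the stated form. It belongs to $\mathcal A_{\rm Lip}$, because $\mathrm{Id}+g_j$ is the time-one flow of the $1$-Lipschitz fields $g_j\circ(\mathrm{Id}+sg_j)^{-1}$.

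Put $\nu=\Psi_\#(\mu|_K)$. For a.e. $x\in K$ and every $n$ with $x\in W_n$, the pair $(\nu,\Psi x)$ carries $a_n$ with error $2\eta/3$. It does so at level $\tau_n$ or $2\tau_n/3$, with $k=\dim V(\mu,x)$.

For a dyadic cube $Q$ and large $n$, we have $\mu(W_n\cap Q)\ge(c_*/P)\mu(K\cap Q)$, and $\mu(K_n\setminus K)\to0$. By approximation,
$$\liminf_n\mu(W_n\cap E)\ge(c_*/P)\,\mu(E)\qquad\text{for every Borel }E\subset K.$$
The reverse Fatou lemma now gives
$$\limsup_{m\to\infty}\frac1m\#\{n\le m:x\in W_n\}\ge\frac{c_*}P\qquad\text{for a.e. }x\in K.\tag{C.10}$$

**Step 2: choosing the sequence.** Take the $a_n$ independent and uniform. Fix $k<d$, a rational $c>0$, an invertible rational matrix $A$, and a point $x'$. Call $n$ a *hit* if
$$F_t(cA_\#\lambda,Ax')$$
is finite and at distance less than $1/(2P^2)$ from $a_n$ modulo $1$, for $t=\tau_n$ or $t=2\tau_n/3$.

Given the earlier symbols, a hit has probability at most $2/P^2$. By the strong law for bounded martingale differences, the upper frequency of hits is almost surely at most $2/P^2$. By Fubini's theorem, we can fix one sequence $(a_n)$ for which this holds at $\lambda$-a.e. $x'$, for all the countably many triples $(k,c,A)$.

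**Step 3: singularity.** Suppose $\nu$ and $\Phi_\#\lambda$ are not mutually singular for some $C^1$ diffeomorphism $\Phi$. By (F2), there is a point $p=\Psi x=\Phi x'$ in both supports such that $x$ satisfies the conclusions of Step 1, $x'$ satisfies those of Step 2, and
$$\frac{\nu(B(p,r))}{\Phi_\#\lambda(B(p,r))}\longrightarrow c_0\in(0,\infty).$$

Choose rational $c$ and $A$ close to $c_0$ and $D\Phi(x')$. By differentiability, the profiles of $(\nu,p)$ and $(cA_\#\lambda,Ax')$ are as close as we wish on some interval $(0,r_+]$. Their passage radii tend to zero with $\tau_n$.

By Lemma C.1, for every large $n$ with $x\in W_n$, the second pair carries $a_n$ with error $\eta$. Every such $n$ is a hit. By (C.10), hits have upper frequency at least $c_*/P>2/P^2$, a contradiction. ∎

### C.5 Proofs of Theorem 4.2 and Corollary 5.1

*Proof of Theorem 4.2.* Lemma A.1 applied to $\mu-\mu^{\rm u}$ gives $\mathsf E^*\le\|\mu^{\rm u}\|$. Theorem 4.1 applied to $\mu^{\rm u}$ and $\lambda=\mu$ gives a map $\Psi$ with
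$$|\Phi_\#\mu-\Psi_\#\mu|_{\mathsf{TV}}\ge\|\mu^{\rm u}\|-\delta$$
for every $C^1$ diffeomorphism $\Phi$. Both assertions follow. ∎

*Proof of Corollary 5.1.* On the line, $\mu^{\rm u}=\mu^{\rm sc}$, so Theorem 4.2 gives the upper bound.

The flow of a Lipschitz field $f$ is the identity on $\{f=0\}$. On each complementary interval it equals $G^{-1}(G+t)$, where $G'=1/f$, and is therefore a $C^1$ diffeomorphism of that interval. Hence each $\Phi\in\mathcal A_{C^{0,1}}$ agrees with $C^1$ diffeomorphisms $\Phi_i$ of $\mathbb R$ on the sets of a countable Borel partition. Thus $\Phi_\#\mu\le\sum_i(\Phi_i)_\#\mu$, and Theorem 4.1 gives the lower bound. ∎
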